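# The Freedom of Flow-Matching Paths: A Convex-Order Characterization of Per-Arm Predictions and Application to Online Monitoring

Claude

*Autonomous unpublished manuscript*

## Abstract

Uncertainty monitors for flow matching (FM) watch how the predicted action moves during one denoising run, often on one block of coordinates such as a robot arm. Under the stochastic sampler this prediction is a martingale, so a confident prediction is rarely overturned. We determine what replaces the martingale property under the deterministic sampler, for an exact velocity field integrated exactly. When the target, its ambient dimension and the read times range freely, a joint law of an arm's predictions and final action can be approximated **if and only if its marginals increase in convex order**. The dependence between reads is otherwise arbitrary. In particular, an exact flow can be nearly certain of a binary action and then reverse it any prescribed number of times, with probability close to one.

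The construction uses very high dimension and tightly clustered read times, but the martingale bounds also fail on the uniform $T$-step schedule. For some target, an action of probability $O(\log\log T/\log T)$ receives posterior probability at least $1/33$ in half of all runs. This is optimal up to the factor $\log\log T$. The constructions rest on encodings that randomize a bit for the posterior while the flow conserves it.

## 1 Introduction

> *"In a minute there is time / For decisions and revisions which a minute will reverse."*
> — T. S. Eliot, *The Love Song of J. Alfred Prufrock*

Flow matching (Lipman et al. 2023; Liu et al. 2023) generates an action by integrating an ODE from noise. At every moment the velocity determines a prediction of the clean action, and several uncertainty monitors read this prediction. Rao et al. (2026) observe that the path accelerates exactly when the prediction moves. They use the accumulated acceleration as a free failure score and compute it separately for each arm of a bimanual robot. Other methods extract the posterior covariance from the same field (Rissanen et al. 2025; Lv et al. 2026).

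It is natural to treat the prediction as a belief that settles as evidence accumulates. For the reverse SDE this is a theorem, because the prediction is a martingale. FM policies run the ODE, which shares the one-time marginals of the SDE but not its path law. The quantitative guarantee of Rao et al. concerns targets of small spread and fixed covariance shape, and they leave open finer reads of when and where a path bends. A general guarantee for such a read must come from some law that exact paths obey. This raises the question: *which laws does the prediction of an exact deterministic flow obey?*

We answer it completely for laws that hold in every dimension and for every choice of read times. Our contributions are:

- **A characterization.** Up to approximation, the joint laws of an arm's predictions are exactly those whose marginals increase in convex order (Theorem 1).
- **Certainty without commitment.** An arm can have arbitrarily small expected posterior variance from some time on, and still reverse its prediction arbitrarily often afterwards (Corollary 2).
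- **The size of the effect on a standard schedule.** With $T$ equally spaced reads, the martingale bound on false alarms can fail by a factor of order $\log T/\log\log T$, which is nearly the worst possible (Theorem 3).

## 2 The Law of an Arm's Prediction

### 2.1 Preliminaries

**Setup.** Fix the observation, and let $X\sim\mu$ be the action in $\mathbb R^D$, with $\mu$ compactly supported. For an independent $Z\sim\mathcal N(0,I)$ put $X_s=sX+(1-s)Z$ and $m(x,s)=\mathbb E[X\mid X_s=x]$. The exact flow solves

$$x'(s)=v(x(s),s)=\frac{m(x(s),s)-x(s)}{1-s},\qquad x(0)\sim\mathcal N(0,I).$$

The point $x(s)$ has the law of $X_s$. Since $\mathbb E\int_0^1\|x'\|\,ds\le \mathbb E\|X-Z\|$, the endpoint $x(1)$ exists almost surely and has law $\mu$.

**Per-arm prediction.** An *arm* is a fixed block of $k$ coordinates. Its prediction is

$$U_s=m^{\rm arm}(x(s),s)\quad(s<1),\qquad U_1=x^{\rm arm}(1).$$

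The trajectory identity of Rao et al. gives $\frac{d}{ds}v^{\rm arm}=U_s'/(1-s)$, so $U$ determines the arm's acceleration. If the arm is a one-hot label, $U_s$ is the whole posterior of that label.

**Convex order.** Write $W\le_{\rm cx}W'$ if $\mathbb E\psi(W)\le\mathbb E\psi(W')$ for every convex $\psi$. Less noise means more information, so Jensen's inequality gives $U_s\le_{\rm cx}U_{s'}$ for $s\le s'$. This constrains the marginals of $U$ only.

### 2.2 Is There Any Other Constraint?

> **Theorem 1. (Characterization)** *Let $W_1,\dots,W_n$, $n\ge2$, be integrable random vectors in $\mathbb R^k$ on a common probability space. The following are equivalent.*
>
> *(a) $W_1\le_{\rm cx}\cdots\le_{\rm cx}W_n$.*
>
> *(b) For every $\varepsilon>0$ there are a dimension $D$, a finitely supported target on $\mathbb R^D$, times $0<s_1<\dots<s_n=1$, and a coupling under which*
> $$\sum_{j=1}^n\mathbb E\|U_{s_j}-W_j\|\le\varepsilon .$$
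>
> *(approximable by exact flows $\Leftrightarrow$ convex order)*

The proof gives two supplements. If $W_n$ takes finitely many values with dyadic probabilities, the arm can have exactly the law of $W_n$. Also, if we multiply the target by a suitable $\eta>0$ and read $U/\eta$, then $s_1,\dots,s_{n-1}$ can be placed in any prescribed open subinterval of $(0,1)$.

Strassen (1965) showed that convex order guarantees *some* martingale with the given marginals. Theorem 1 says that exact flows approximate *every* coupling of those marginals. It therefore decides all continuous inequalities for per-arm reads. For Lipschitz $\Psi$, the bound $\mathbb E\Psi(U_{s_1},\dots,U_{s_n})\le0$ holds for all targets, dimensions and times as in (b) exactly when it holds for all convex-ordered sequences.

### 2.3 Does Certainty Imply Commitment?

> **Corollary 2. (Confident reversals)** *For every $n$ and $\varepsilon\in(0,1)$ there are a finitely supported target, whose arm is uniform on $\{-1,1\}$, and times $s_1<\dots<s_n<1$ such that*
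> $$\mathbb E\operatorname{Var}(X^{\rm arm}\mid X_s)\le\varepsilon\quad\text{for all }s\ge s_1,$$
> *while with probability at least $1-\varepsilon$,*
> $$|U_{s_j}-(-1)^{n+1-j}U_1|\le\varepsilon\quad\text{for all }j\le n.$$
>
> *(certain $\not\Rightarrow$ committed)*

*Proof.* Let $B$ be a uniform sign. Apply Theorem 1 and its first supplement to $W_j=(-1)^{n+1-j}B$, $j\le n+1$, with accuracy $\varepsilon^2/2$. Markov's inequality gives the second claim. For the first, $\mathbb E(1-U_{s_1}^2)\le2\mathbb E|U_{s_1}-W_1|\le\varepsilon$, and the expected posterior variance is nonincreasing in $s$. $\square$

On the event in the corollary, the arm accumulates acceleration at least $2(n-1)(1-\varepsilon)$ after $s_1$, although almost no uncertainty about it remains. Its last confident prediction is also wrong. The posterior covariance correctly describes where the *stochastic* sampler would go from the current state, but it does not bound the remaining motion of this trajectory.

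Alternation is only one choice. With independent, identically distributed one-hot $W_j$, the flow is nearly certain at every read, and its successive favourite labels are nearly independent.

## 3 How an Exact Flow Overturns Its Prediction

We sketch the three ingredients of Theorem 1 here. Appendices A and B give the complete proof. It is convenient to follow the path backwards, in the direction of increasing noise.

**A bit that the posterior forgets and the flow keeps.** Encode a bit as the product of the signs of many coordinates. In a *firm* encoding all magnitudes are large. In a *fragile* encoding a few are smaller, so noise randomizes the parity earlier. We tune the two so that, at one noise level, a fragile encoding of either bit looks like a firm encoding of a fresh random bit. The posterior then averages over the two values. If the law is symmetric under reflection, however, the flow cannot cross a coordinate hyperplane, and its parity never changes.

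**Any sequence of pairwise averages.** Write a finite state as a long product of transpositions, switched on and off by such bits. For any desired transposition, some bit almost always implements it. We make that bit fragile. The choice depends on other bits, but it leaves no trace once the fragile encoding looks firm. In successively shorter windows, the flow therefore keeps its state while the prediction undergoes any prescribed sequence of pairwise averages.

**From averages to arbitrary couplings.** Many small averages can exchange two values almost without loss, as in a countercurrent heat exchanger. Exchanges and averages generate all doubly stochastic kernels in the limit. By Strassen's theorem, these kernels connect any two variables in convex order.

## 4 The Cost for Online Monitoring

A practical monitor reads at the times $i/T$. Suppose the arm is a $\{0,1\}$-valued command with $p=\mathbb P(X^{\rm arm}=1)$, and the monitor fires when the posterior probability $U$ of that command reaches a level $c$. Under the stochastic sampler, Ville's inequality bounds the firing probability by $p/c$. The deterministic sampler can do much worse.

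> **Theorem 3. (Uniform schedule)** *There is an absolute constant $C$ with the following properties.*
>
> *(a) For every large $T$ there is a finitely supported target with a $\{0,1\}$-valued arm such that*
> $$p\le \frac{C\log\log T}{\log T}\qquad\text{and}\qquad \mathbb P\Big(\max_{0\le i\le T}U_{i/T}\ge\frac1{33}\Big)\ge\frac12 .$$
>
> *(b) For every compactly supported target, every arm and every $T\ge2$,*
> $$\mathbb E\max_{0\le i\le T}\|U_{i/T}-U_0\|^2\le C\log T\cdot\operatorname{tr}\operatorname{Cov}(X^{\rm arm}).$$
>
> *(rare action, frequent alarm)*

Part (b) serves to calibrate part (a). It rules out the alarm probability in (a) once $p\log T$ is below a small constant, so the construction is optimal up to $\log\log T$.

The target in (a) is organized by a binary tree of depth $N\asymp\log T/\log\log T$. Conserved parities assign a leaf to each trajectory, and each leaf has its own read time. At that time, every right turn on the way to the leaf contributes posterior mass of order $p$, taken from the sibling subtree. A typical leaf has $N/2$ right turns. Appendices C and D contain the proofs.

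## 5 Related Work

**Geometric uncertainty.** The closest work is Rao et al. (2026), who introduce denoising acceleration and its per-arm form. Our results are consistent with their small-spread expansion and concern what remains true beyond it. Rissanen et al. (2025) and Lv et al. (2026) estimate posterior covariance from the field. Aithal et al. (2024) detect hallucinations from the variability of the prediction along a run.

**Stochastic and deterministic samplers.** The probability-flow ODE and its marginal equivalence with the SDE appear in Song et al. (2021). The martingale property underlies stochastic localization (Eldan 2013) and consistency training (Daras et al. 2023). Li and Chen (2024) study when a diffusion commits to a feature. Khilar (2026) notes that the class posterior is the committor of the SDE, while the ODE shares only its marginals. Ashiq et al. (2026) compare the two dynamics near mode boundaries. We know of no earlier characterization of the ODE's joint prediction laws.

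**Averaging and convex order.** Strassen (1965) and Kellerer (1972) construct martingales from convex-ordered marginals. The exchange of values by repeated averaging in Appendix B.2 is known; see Komisarski (2017) and Fritz and Rivera (2025). Our contribution is to realize arbitrary sequences of averages inside an exact isotropic Gaussian flow. The permutation words are inspired by Barrington (1989), and the tree by constructions in parabolic potential theory (Kaufman and Wu 1982). Appendix D uses the expansion property behind Kim and Milman (2012) and a pathwise inequality in the style of Acciaio et al. (2013).

## 6 Conclusions

Across all dimensions and read times, convex order is the only constraint on an arm's predictions under an exact deterministic flow. A guarantee that uses more must draw on the dimension, the spacing of the reads, the structure of the target, or sampler noise.

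**Limitations and Future Work.** All results concern exact fields and exact trajectories. The constructions are worst cases: their dimension is enormous, and the read times in Theorem 1 are chosen by the proof. They do not show that trained policies behave this way. The smallest dimension that permits $n$ confident reversals, and the factor $\log\log T$ in Theorem 3, are not determined here.

## Appendix A. Parity Encodings and the Flow

### A.1 Setup

Put $\sigma=(1-s)/s$ and $y(\sigma)=x(s)/s$. For a finite signed measure $\nu$, let $\nu_\sigma$ be the density of $\nu*\mathcal N(0,\sigma^2I)$. Then

$$y'(\sigma)=-\sigma\nabla\log\mu_\sigma(y(\sigma)),\qquad y(0)=x(1).$$

The point $y(\sigma)$ has the law of $Y_\sigma=X+\sigma Z$, and the prediction is $\mathbb E[X^{\rm arm}\mid Y_\sigma=y(\sigma)]$. We use that $\|\nu_\sigma\|_1$ is nonincreasing in $\sigma$, and that $\|\mathcal N(a,\sigma^2I)-\mathcal N(0,\sigma^2I)\|_1\le\|a\|/\sigma$.

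For a set $B$ of coordinates define the *flux*

$$\mathrm{fl}_B(\nu,\sigma)=\sigma\sum_{i\in B}\int_{\{y_i=0\}}|\partial_i\nu_\sigma| .$$

It is a seminorm in $\nu$. It vanishes if $\nu$ is invariant under reflection in each coordinate of $B$. If $B$ belongs to the first factor of a product, then

$$\mathrm{fl}_B(\nu\otimes\nu',\sigma)=\mathrm{fl}_B(\nu,\sigma)\,\|\nu'_\sigma\|_1. \tag{1}$$

> **Proposition A.1 (Crossings).** *The probability that some $y_i$, $i\in B$, takes both a positive and a negative value on $[0,b]$ is at most $\int_0^b\mathrm{fl}_B(\mu,\sigma)\,d\sigma$.*

*Proof.* Let $\psi_\delta(t)$ be $t/(2\delta)$ clipped to $[-\frac12,\frac12]$. For $0<a<b$, the total variation of $\psi_\delta(y_i(\sigma))$ on $[a,b]$ has expectation

$$\int_a^b\frac{\sigma}{2\delta}\int_{|y_i|<\delta}|\partial_i\mu_\sigma|\,dy\,d\sigma .$$

As $\delta\to0$ this tends to $\int_a^b\mathrm{fl}_{\{i\}}(\mu,\sigma)\,d\sigma$. If $y_i$ takes both signs on $[a,b]$, the variation is at least one for all small $\delta$. Apply Fatou's lemma, let $a\downarrow0$, and sum over $i$. $\square$

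### A.2 Encoding a Bit

Let $\varphi$ and $\bar\Phi$ be the standard normal density and upper tail. Let $\chi(y)$ be the product of the signs of the coordinates of $y\in\mathbb R^d$.

A *parity encoding* is a pair of laws $E^+,E^-$ on $\mathbb R^d$. Under $E^\pm$ the magnitudes are independent copies of a positive, finitely supported variable $\rho$. The signs are independent of the magnitudes and uniform subject to $\chi=\pm1$. Reflecting any coordinate exchanges $E^+$ and $E^-$. Write

$$\bar E=\tfrac12(E^++E^-),\qquad \alpha(\sigma)=\mathbb E\,\bar\Phi(\rho/\sigma),\qquad \mathrm{err}_E(\sigma)=\tfrac12\big(1-(1-2\alpha(\sigma))^d\big).$$

The function $\mathrm{err}_E$ increases from $0$ to $\frac12$ and is at most $d\alpha$.

> **Proposition A.2 (Parity identities).** *Under $E^\pm_\sigma$ the parity is wrong with probability $\mathrm{err}_E(\sigma)$. Moreover,*
> $$\|E^\pm_\sigma-\bar E_\sigma\|_1=1-2\,\mathrm{err}_E(\sigma)\le e^{-2d\alpha(\sigma)},\qquad \mathrm{fl}_{\{1,\dots,d\}}(E^\pm,\sigma)=\mathrm{err}_E'(\sigma).$$

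*Proof.* Let $g_e$ and $g_o$ be the even and odd parts of the density of $\rho+\sigma Z_1$. Summing over sign patterns gives $E^\pm_\sigma=g_e^{\otimes d}\pm g_o^{\otimes d}$. The function $g_o$ has the sign of its argument and $\|g_o\|_1=1-2\alpha$, which gives the first two claims. Also $g_e'(0)=0$ and $\sigma g_o'(0)=\alpha'(\sigma)$. The flux is therefore $d\alpha'(1-2\alpha)^{d-1}=\mathrm{err}_E'$. $\square$

### A.3 Firm and Fragile Encodings

> **Proposition A.3 (Hiding).** *There is $\delta_0\in(0,\frac12)$ with the following property. For all $0<\delta\le\delta_0$, $0<w\le1$ and $b>0$, there are parity encodings $F$ (firm) and $G$ (fragile), of the same dimension, such that:*
>
> *(i) $\mathrm{err}_G(be^{-w})\le\delta$ and $\mathrm{err}_F(be^{\delta^{10}w})\le\delta$;*
>
> *(ii) $\|G^\pm_\sigma-\bar F_\sigma\|_1\le\delta$ for $\sigma\ge b$;*
>
> *(iii) $\|F^\pm_\sigma-\bar F_\sigma\|_1\le\delta$ for $\sigma\ge be^{w}$.*

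*Proof.* By scaling, take $b=1$. The Mills bounds $t\le\varphi(t)/\bar\Phi(t)\le t+1$ give, for $0\le t\le t'$,

$$\tfrac12(t'^2-t^2)\le\log\frac{\bar\Phi(t)}{\bar\Phi(t')}\le(t'+1)(t'-t). \tag{2}$$

Set

$$r=\frac1{\delta\sqrt w},\qquad R=\frac r{\delta^4},\qquad d=\Big\lfloor\frac{\delta^2}{\bar\Phi(R)}\Big\rfloor,\qquad q=\frac1{\delta d\,\bar\Phi(r)} .$$

For small $\delta$ we have $\delta^2/2\le d\bar\Phi(R)\le\delta^2$. By (2), $q\le2\delta^{-3}e^{-(R^2-r^2)/2}<1$. The firm magnitudes equal $R$. The fragile magnitudes equal $r$ with probability $q$ and $R$ otherwise.

*(i)* By (2), $\mathrm{err}_G(e^{-w})\le\delta^2+\delta^{-1}e^{-r^2w}\le\delta$. Since $\delta^{10}w=R^{-2}$, we also have $\mathrm{err}_F(e^{\delta^{10}w})\le d\bar\Phi(R-1/R)\le e^2\delta^2\le\delta$.

*(ii)* It suffices to treat $\sigma=1$. Proposition A.2 gives $\|G_1^\pm-\bar G_1\|_1\le e^{-2/\delta}$. Put $h_t(y)=\frac12(\varphi(y-t)+\varphi(y+t))$. Then $\bar F_1=h_R^{\otimes d}$ and $\bar G_1=((1-q)h_R+qh_r)^{\otimes d}$. The chi-square divergence $\Delta$ of one factor of $\bar G_1$ from $h_R$ satisfies

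$$\Delta\le q^2\int\frac{h_r^2}{h_R}\le4q^2\int_0^\infty\frac{\varphi(y-r)^2}{\varphi(y-R)}\,dy\le\frac{4q^2\varphi(r)^2}{\varphi(R)(R-2r)} .$$

Now $dq\varphi(r)\le2r/\delta$, $d\varphi(R)\ge R\delta^2/2$ and $R-2r\ge R/2$. Hence $d\Delta\le64\delta^4$, and

$$\|\bar G_1-\bar F_1\|_1\le\big((1+\Delta)^d-1\big)^{1/2}\le12\delta^2 .$$

The two errors sum to at most $\delta$.

*(iii)* By (2), $d\bar\Phi(Re^{-w})\ge\frac12\delta^2e^{R^2w/4}$, where $R^2w=\delta^{-10}$. Apply Proposition A.2. $\square$

## Appendix B. A Complete Proof of the Characterization

For (b)$\Rightarrow$(a), a noisier $Y_\sigma$ can be obtained from a less noisy one by adding independent noise. Jensen's inequality shows that the $U_{s_j}$ increase in convex order. Testing against Lipschitz convex functions, which determine this order, passes the property to the limit.

The rest of this appendix proves (a)$\Rightarrow$(b). For a function on a finite set, $\|\cdot\|_1$ denotes its mean norm under the uniform law. Doubly stochastic matrices contract this norm. Each step below has its own accuracy $\varepsilon$, chosen after the preceding steps are fixed.

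### B.1 Reduction to Doubly Stochastic Kernels

Represent $(W_1,\dots,W_n)$ as a function of a uniform $\xi\in[0,1]$. Let $S$ be a fine partition of $[0,1]$ into equal dyadic intervals, and let $[\xi]$ be the interval containing $\xi$. Let $f_j:S\to\mathbb R^k$ be the averages of $W_j$ on these intervals. For a fine enough partition, $\mathbb E\|f_j([\xi])-W_j(\xi)\|\le\varepsilon$ for all $j$. In the case of the first supplement, choose the representation so that $W_n$ is constant on the intervals.

Strassen's theorem states that integrable laws in convex order admit a coupling $(V,V')$ with $\mathbb E[V'\mid V]=V$. Apply it to $W_j$ and $W_{j+1}$. Given $(V,V')$, independently draw $\xi$ conditioned on $W_j(\xi)=V$ and $\xi'$ conditioned on $W_{j+1}(\xi')=V'$. Both are uniform, and $\mathbb E[W_{j+1}(\xi')\mid\xi]=W_j(\xi)$.

The matrix $K_j(z,z')=\mathbb P([\xi']=z'\mid[\xi]=z)$ is doubly stochastic and satisfies $\|K_jf_{j+1}-f_j\|_1\le\varepsilon$. Consequently,

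$$\|K_j\cdots K_{n-1}f_n-f_j\|_1\le n\varepsilon. \tag{3}$$

### B.2 Reduction to Pairwise Averages

For a transposition $\tau$, write $Q_\tau f=\frac12(f+f\circ\tau)$.

> **Proposition B.1 (Averaging).** *For every $\varepsilon>0$ there are a set $S'=S\times S''$ whose size is a power of two, transpositions $\tau_1,\dots,\tau_J$ of $S'$, and indices $1\le J_{n-1}<\dots<J_1=J$ such that*
> $$\|Q_{\tau_{J_j}}\cdots Q_{\tau_1}f_n-K_j\cdots K_{n-1}f_n\|_1\le\varepsilon\qquad(j<n).$$
> *Here functions on $S$ are regarded as functions on $S'$.*

*Proof.* By Birkhoff's theorem, each $K_j$ is a convex combination of permutations. It can therefore be approximated by an equal mixture of permutations $\Pi_l$, $l\in\{0,1\}^r$, with a common large $r$. On $S\times\{0,1\}^r$, compose a function of $z$ with $(z,l)\mapsto(\Pi_lz,l)$ and then average over each bit of $l$. This applies the mixture through finitely many pairwise swaps and pairwise averages.

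Now split each point into $M$ copies, where $M$ is a power of two. An average of two points becomes $M$ pairwise averages.

To imitate a swap, let the copies $A_1,\dots,A_M$ hold a value $a$ and $B_1,\dots,B_M$ a value $b$. Average $A_i$ with $B_l$, taking the pairs $(i,l)$ in lexicographic order. The value after meeting $(i,l)$ satisfies

$$V(i,l)=\tfrac12\big(V(i,l-1)+V(i-1,l)\big),\qquad V(i,0)=a,\quad V(0,l)=b .$$

The weight of $a$ in the final value $V(i,M)$ of $A_i$ is therefore

$$\mathbb P\big(\mathrm{Bin}(M+i-1,\tfrac12)\ge M\big)\le e^{-(M-i+1)^2/(4M)},$$

by Hoeffding's inequality. Its average over $i$ is at most $\sqrt{\pi/M}$. The same bound holds for the weight of $b$ in the $B_l$.

The errors of the finitely many swaps add, because all operations are contractions. Take $M$ large. $\square$

### B.3 Implementing Each Average by One Bit

We construct disjoint groups of bits $I_1,\dots,I_{J+1}$ with union $I$, and put $\Omega=\{\pm1\}^I$. We also construct a state map $z:\Omega\to S'$ and selection rules $\iota_j:\Omega\to I_j\cup\{\varnothing\}$ for $j\le J$.

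List all transpositions of $S'$, and repeat the list $L$ times to obtain $t_1,\dots,t_H$. For $j\le J$, the group $I_j$ has one bit for each position in this sequence. Identify its bits with exponents $c_1,\dots,c_H\in\{0,1\}$, and put $g_j=t_1^{c_1}\cdots t_H^{c_H}$. The bits of $I_{J+1}$ encode a point $z_0\in S'$ bijectively. Define

$$z(\omega)=g_Jg_{J-1}\cdots g_1(z_0).$$

This state is uniform when $\omega$ is uniform.

Flipping the $i$th bit of $I_j$ changes $z$ to $at_ia^{-1}z$, where $a=g_J\cdots g_{j+1}t_1^{c_1}\cdots t_{i-1}^{c_{i-1}}$. Let $\iota_j(\omega)$ be the first bit for which $at_ia^{-1}=\tau_j$, or $\varnothing$ if there is none. These rules are *triangular*:

> **(T)** The selection $\iota_j$ depends only on the groups $I_j,\dots,I_J$, and it is unchanged when the selected bit is flipped.

If all exponents vanish during one repetition of the list, then $a$ is constant during that repetition and some position matches. Hence

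$$\mathbb P(\iota_j=\varnothing)\le\big(1-2^{-\binom{|S'|}2}\big)^L,$$

which is at most $\varepsilon$ for large $L$.

Let $\theta_j$ flip the selected bit, and let it do nothing if $\iota_j=\varnothing$. By (T) it is an involution of $\Omega$. Put $P_jf=\frac12(f+f\circ\theta_j)$. Whenever a bit is selected, $z\circ\theta_j=\tau_j\circ z$. Induction on $j$ gives

$$\|P_j\cdots P_1(f_n\circ z)-(Q_{\tau_j}\cdots Q_{\tau_1}f_n)\circ z\|_1\le J\varepsilon\|f_n\|_\infty. \tag{4}$$

### B.4 Realization by an Exact Flow

> **Proposition B.2 (Realization).** *Let the rules $\iota_j$ satisfy (T). Let $f:\Omega\to\mathbb R^k$, and put $f^{(j)}=P_j\cdots P_1f$. For every $\varepsilon>0$ there are a finitely supported target, noise levels $0<\sigma_1<\dots<\sigma_J$, and a uniform $\omega^*\in\Omega$ determined by the trajectory, such that $U_1=f(\omega^*)$ and*
> $$\mathbb E\big\|U_{1/(1+\sigma_j)}-f^{(j)}(\omega^*)\big\|\le\varepsilon\qquad(j\le J).$$

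*Proof.* **The target.** Fix a small $\delta$ and any $w_1\in(0,1]$. Set

$$\sigma_0=1/\delta,\qquad w_{j+1}=\delta^{10}w_j/2,\qquad\sigma_j=\sigma_{j-1}e^{w_j}.$$

Take $F_j,G_j$ from Proposition A.3 with $b=\sigma_j$ and $w=w_j$, and put $F_{J+1}=F_J$. Since $\sum_{l>j}w_l\le\delta^{10}w_j$,

$$\mathrm{err}_{G_j}(\sigma_{j-1})\le\delta,\qquad\mathrm{err}_{F_j}(\sigma_J)\le\delta. \tag{5}$$

Draw $\omega$ uniformly and set the arm to $f(\omega)$. Each bit $i\in I_j$ receives its own block $B_i$ of coordinates. Given $\omega$, the blocks are independent. Block $B_i$ has law $G_j^{\omega_i}$ if $i=\iota_j(\omega)$, and law $F_j^{\omega_i}$ otherwise. No bit of $I_{J+1}$ is selected.

Let $\chi(y)\in\Omega$ now denote the vector of block parities, and put $\omega^*=\chi(x(1))$. Then $\omega^*$ is uniform and $U_1=f(\omega^*)$. Write $\delta_1=(J+\|f\|_\infty)\delta$.

**The posterior applies the averages.** Start a Markov chain at $\omega^{(0)}=\omega$ that applies $\theta_l$ with probability one half at step $l$. Its kernels $P_l$ are symmetric. Hence each $\omega^{(j)}$ is uniform, and

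$$\mathbb E[f(\omega)\mid\omega^{(j)}]=f^{(j)}(\omega^{(j)}).$$

By (T), $\omega^{(j)}$ is obtained from $\omega$ by independently resampling the bits $\iota_1(\omega),\dots,\iota_j(\omega)$. The selections in later groups are unchanged.

Define an ideal observation $\tilde Y$ from $\omega^{(j)}$ as follows. Set the arm to zero, encode groups $1,\dots,j$ firmly, encode the later groups as in the target, and add noise of level $\sigma_j$.

Given $\omega$, the law of $\tilde Y$ differs from that of $Y_{\sigma_j}$ in two ways. The arm is centred, and at most $J$ fragile encodings are replaced by the corresponding $\bar F_l$, $l\le j$. By Proposition A.3(ii), the joint laws of $(\omega,\tilde Y)$ and $(\omega,Y_{\sigma_j})$ are within $\delta_1$ in $L^1$.

The observation $\tilde Y$ depends on $\omega$ only through $\omega^{(j)}$. By (5), $\chi(\tilde Y)=\omega^{(j)}$ except with probability $|I|\delta$. Thus

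$$\mathbb E\big\|\mathbb E[f(\omega)\mid\tilde Y]-f^{(j)}(\chi(\tilde Y))\big\|\le2\|f\|_\infty|I|\delta .$$

In terms of the joint density $p(\omega,y)$, the left side is

$$\int\Big\|\sum_\omega\big(f(\omega)-f^{(j)}(\chi(y))\big)p(\omega,y)\Big\|\,dy .$$

Replacing $\tilde Y$ by $Y_{\sigma_j}$ therefore changes it by at most $2\|f\|_\infty\delta_1$. Since $y(\sigma_j)$ has the law of $Y_{\sigma_j}$,

$$\mathbb E\big\|U_{1/(1+\sigma_j)}-f^{(j)}(\chi(y(\sigma_j)))\big\|\le2\|f\|_\infty(|I|\delta+\delta_1). \tag{6}$$

**The flow conserves the parities.** Fix $i\in I_j$. Split $\mu=\mu'+\mu''$, where $\mu''$ is the part on which $i$ is selected. By (1), (5) and Proposition A.2, the flux of $\mu'$ through $B_i$ integrates to at most $\delta$ on $(0,\sigma_J]$. The flux of $\mu''$ integrates to at most $\delta$ on $(0,\sigma_{j-1}]$.

For the remaining interval, form $\tilde\mu$ from $\mu''$ by setting the arm to zero and replacing the fragile encodings in groups $l<j$ by $\bar F_l$. Apply (1) for each $\omega$, together with Proposition A.3(ii). This gives

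$$\mathrm{fl}_{B_i}(\mu''-\tilde\mu,\sigma)\le\delta_1\,\mathrm{err}'_{G_j}(\sigma)\qquad(\sigma\ge\sigma_{j-1}),$$

which integrates to at most $\delta_1/2$.

It remains to see that $\tilde\mu$ has no flux through $B_i$. Under $\tilde\mu$, the groups before $j$ are firm encodings of $\omega^{(j-1)}$. This configuration is uniform and agrees with $\omega$ on the remaining groups. The earlier blocks therefore form an independent factor.

In the other factor, reflecting a coordinate of $B_i$ has the effect of flipping $\omega_i$. By (T), this preserves the event $\iota_j=i$ and all later selections. Hence $\tilde\mu$ is invariant under the reflection, and its flux vanishes.

By Proposition A.1, $\chi(y(\sigma_j))=\omega^*$ for all $j$ except with probability $|I|(2\delta+\delta_1)$. Combine this with (6) and take $\delta$ small. $\square$

**Completing Theorem 1.** Apply Proposition B.2 to $f=f_n\circ z$, and take $s_j=1/(1+\sigma_{J_j})$ for $j<n$. The $S$-component $z^*$ of $z(\omega^*)$ is uniform, and $U_1=f_n(z^*)$. By (3), Proposition B.1 and (4), each $U_{s_j}$ is arbitrarily close in mean to $f_j(z^*)$. Coupling $\xi$ so that $[\xi]=z^*$ proves (b) and the first supplement.

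For the second supplement, note that $\sigma_J/\sigma_0\le e^{2w_1}$ with $w_1$ arbitrarily small. Multiplying the target by $\eta$ multiplies both the noise levels and the predictions by $\eta$. $\square$

## Appendix C. False Alarms on the Uniform Schedule

We prove Theorem 3(a). Let $N$ be large, and set

$$\delta=N^{-2},\qquad p=\frac1{2N},\qquad w_j=\frac13\Big(\frac{\delta^{10}}3\Big)^j .$$

**Windows.** Take a binary tree of depth $N$. Each node at depth $j$ receives a window $[t,t+3w_j]$ of values of $\log\sigma$. The root window starts at $\log(1/\delta)$. The window of the left child starts at $t$, and that of the right child at $t+2w_j$.

Each internal node has its own block of coordinates. Its encodings $F,G$ come from Proposition A.3 with $b=e^{t+2w_j}$ and $w=w_j$. Since $3w_{j+1}=\delta^{10}w_j$, three facts hold:

- In the left child's window, $\mathrm{err}_G\le\delta$.
- In the right child's window, $\mathrm{err}_F\le\delta$ and $\|G_\sigma^\pm-\bar F_\sigma\|_1\le\delta$.
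- After the node's window, $G_\sigma^\pm$ and $F_\sigma^\pm$ are within $2\delta$ of $\bar G_\sigma$.

On the root window, $|ds/d\log\sigma|=s(1-s)\ge\delta/8$. Choose the largest $N$ for which $3w_N\delta/8\ge1/T$. Then $N\asymp\log T/\log\log T$, and each leaf $\ell$ has a grid time whose noise level $\sigma_\ell$ lies in its window.

**The target.** The background law $\beta$ has arm $0$ and law $\bar G$ in every block. For each leaf $\ell$, the law $\lambda^\ell$ has arm $1$. Along the path to $\ell$, it uses $G^-$ at left turns and $F^+$ at right turns. Elsewhere it uses $\bar G$. All these laws are products over the blocks. Put

$$\mu=(1-p)\beta+p\,2^{-N}\sum_\ell\lambda^\ell .$$

Assign a leaf to each point by turning right exactly when the current node's parity is positive. Let $S_\ell$ be the set of points assigned to $\ell$. The leaf of $x(1)$ is uniform, and $\beta_\sigma(S_\ell)=2^{-N}$ for every $\sigma$.

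**The flow keeps its leaf.** Consider a node at depth $j$. Only the $\lambda^\ell$ whose paths pass through it have flux in its block. Their total weight is $p2^{-j}$, and the flux of each integrates to at most $\frac12$. By Proposition A.1, with probability at least $1-Np/2=\frac34$, no block coordinate changes sign.

**The posterior at that leaf.** Fix a leaf $\ell$ with at least $N/4$ right turns, and let $\sigma=\sigma_\ell$. Suppose $\ell$ turns right at depth $j$, and let $\ell'$ lie in the left subtree of that node. We claim that

$$\int_{S_\ell}|\lambda^{\ell'}_\sigma-2^j\beta_\sigma|\le\big((1+4\delta)^{N+1}-1\big)\,2^{j-N}. \tag{7}$$

The set $S_\ell$ is a product, so we compare the restricted factors one at a time.

1. At a common left turn, compare $G^-_\sigma$ with $2\bar G_\sigma$ on $\{\chi=-1\}$. The difference is $G^+_\sigma$, whose mass there is at most $\delta$.
2. At a common right turn, compare $F^+_\sigma$ with $2\bar G_\sigma$ on $\{\chi=1\}$. The difference is $2(\bar G_\sigma-\bar F_\sigma)+F^-_\sigma$, whose norm there is at most $3\delta$.
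3. At depth $j$, compare $G^-_\sigma$ with $\bar G_\sigma$ on $\{\chi=1\}$. The error is at most $2\delta$, against a reference mass of $\frac12$.
4. At deeper nodes on the path to $\ell'$, the windows have ended. The error against $\bar G_\sigma$ is at most $2\delta$.
5. On the arm, the error is at most $1/\sigma\le\delta$.

All other factors agree. Thus at most $N+1$ factors differ, each by relative error at most $4\delta$. The product of the reference masses is $2^{j-N}$. This proves (7).

There are $2^{N-j-1}$ such leaves $\ell'$, each of weight $p2^{-N}$. Each right turn therefore contributes approximately $(p/2)\beta_\sigma$ on $S_\ell$ to the density

$$h=p\,2^{-N}\sum_{\ell'}\lambda^{\ell'}_\sigma$$

of the command $1$. Different right turns use disjoint sets of leaves, and there are between $N/4$ and $N$ of them. Summing (7) gives

$$\int_{S_\ell}\big(\beta_\sigma/16-h\big)_+=O(N\delta\,2^{-N}).$$

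Hence the set $E_\ell=S_\ell\cap\{h<\beta_\sigma/32\}$ has $\beta_\sigma$-mass $O(N\delta2^{-N})$. The same holds for its $\mu_\sigma$-mass, because $\mu_\sigma\le2\beta_\sigma$ on $E_\ell$. On $S_\ell\setminus E_\ell$, the posterior probability of the command is

$$\frac{h}{(1-p)\beta_\sigma+h}\ge\frac1{33}.$$

Almost surely, a run can fail to reach $1/33$ only in one of three ways. A block coordinate changes sign, the leaf has fewer than $N/4$ right turns, or $y(\sigma_\ell)\in E_\ell$ for one of the leaves considered above. The total probability is at most

$$\tfrac14+e^{-N/8}+O(N\delta)\le\tfrac12$$

for large $N$. $\square$

## Appendix D. The Logarithm Is the Right Order

We prove Theorem 3(b). Summing over coordinates reduces it to a scalar arm, whose variance we call $V$. In this appendix we index time by $t=-\log\sigma$.

**Two facts about the flow.** The point $\zeta_t=y/\sigma$ has the density $q$ of $e^tX+Z$. Write $U_t=u(\zeta_t,t)$, and set

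$$\gamma_t=\|\nabla u(\zeta_t,t)\|,\qquad \mathcal L[a,b]=\int_a^b\mathbb E\gamma_t^2\,dt,\qquad\mathcal L=\mathcal L[-\infty,\infty].$$

Both $q$ and $qu$ solve $\partial_t\rho=-\nabla\!\cdot(\zeta\rho+\nabla\rho)$, and the velocity of $\zeta_t$ is $\zeta+\nabla\log q$. Hence $\dot U_t=-q^{-1}\nabla\!\cdot(q\nabla u)$. For bounded Lipschitz $g$, integration by parts gives

$$\mathbb E[\dot U_t\,g(\zeta_t)]=\mathbb E\langle\nabla u,\nabla g\rangle(\zeta_t). \tag{8}$$

In particular, $\mathbb EU_b^2-\mathbb EU_a^2=2\mathcal L[a,b]$ and $\mathcal L\le V/2$.

The velocity also equals $e^tm$, whose Jacobian is positive semidefinite. For $a\le t$, it follows that $\zeta_a$ is a $1$-Lipschitz function of $\zeta_t$. As a function of $\zeta_t$, the variable $U_a$ therefore has gradient norm at most $\gamma_a$. By (8),

$$\mathbb E(U_b-U_a)^2\le2\mathcal L[a,b]+2\,\mathbb E\Big[\gamma_a\int_a^b\gamma_t\,dt\Big].$$

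Averaging over $a\in[b-h,b]$ and applying Cauchy–Schwarz bounds the right side by $4\mathcal L[b-h,b]$.

**Passing to a lattice.** The interior read times lie in $[-\log T,\log T]$ and have gaps at least $h=4/T$. Cover this interval by a uniformly shifted lattice $r_0,\dots,r_n$ of spacing $h$, where $n=O(T\log T)$. Replace each read time by the preceding lattice point. By the last bound, the sum of the squared errors has expectation at most $4\mathcal L$. It remains to control $a_j=U_{r_j}$.

**A pathwise inequality.** Let $M_j$ be the largest average of a block $a_i,\dots,a_j$ with $i\le j$. Put $\Gamma_j=M_j-a_j\ge0$. Expanding squares and summing gives

$$\tfrac12\Gamma_n^2+\sum_{j=1}^n\Gamma_j(M_{j-1}-M_j)\le\mathcal G:=\tfrac12(a_n^2-a_0^2)-\sum_{j=1}^nM_{j-1}(a_j-a_{j-1}). \tag{9}$$

Each summand on the left is nonnegative, because $\Gamma_j>0$ implies $M_j\le M_{j-1}$.

Let $j^*$ maximize $a_j$, so that $M_{j^*}=a_{j^*}$. For $j>j^*$ put $\underline M_{j-1}=\min_{j^*\le i<j}M_i$ and $d_j=(\underline M_{j-1}-M_j)_+$. Concatenate maximizing blocks backwards from $j-1$ until $j^*$ is covered. The result is a block of length at least $j-j^*$ with average at least $\underline M_{j-1}$. Appending $a_j$ shows that $\Gamma_j\ge(j-j^*)d_j$.

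Also $M_{j-1}-M_j\ge d_j$ whenever $d_j>0$, and $a_{j^*}-a_n\le\sum_jd_j+\Gamma_n$. Cauchy–Schwarz and (9) now give

$$(\max_ja_j-a_n)^2\le(3+\log n)\,\mathcal G .$$

**Taking expectations.** Let $\gamma_j^*$ be the largest average of a block $\gamma_{r_i},\dots,\gamma_{r_j}$. As a function of any later $\zeta_t$, the variable $M_j$ has gradient norm at most $\gamma^*_j$ almost everywhere. The discrete maximal inequality of Hardy and Littlewood (1930) states that $\sum_j(\gamma_j^*)^2\le4\sum_j\gamma_{r_j}^2$. Using (8) and averaging over the shift,

$$\Big|\mathbb E\sum_jM_{j-1}(a_j-a_{j-1})\Big|\le\Big(h\,\mathbb E\sum_j(\gamma_j^*)^2\Big)^{1/2}\mathcal L^{1/2}\le2\mathcal L .$$

Thus $\mathbb E\mathcal G\le3\mathcal L$. Applying the same argument to $-U$ gives $\mathbb E\max_j(a_j-a_n)^2=O(V\log T)$.

Finally, both $a_n$ and the final action have mean squared distance at most $V$ from the initial prediction. This proves Theorem 3(b). $\square$
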